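# Underdamped stochastic thermodynamic engines with a static potential in contact with a slowly varying heat bath

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single underdamped particle that pulls a constant load through a time-independent periodic potential, in a heat bath whose temperature is periodic in time. For any positive, piecewise continuous temperature profile, we determine the supremum of the power in the limit of a long period. The potential is smooth, may be adapted to the profile and the period, and is unconstrained in steepness and length scale. In dimension $d\ge2$ the limit is $d(\gamma k_B/m)\mathrm{Var}(\sqrt T)$, which per degree of freedom equals the power of an optimally controlled harmonic trap. In one dimension the limit is zero, and for piecewise constant profiles the work per cycle grows at most logarithmically with the period.

---

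Since Carnot, the theory of heat engines has usually assumed an operator who compresses and expands the working substance at the right moments. Stochastic thermodynamics [1] retains this operator in the form of a control protocol. A molecular machine that lives off the temperature cycles of its environment has no operator, and its schedule must be built into its structure.

Here we ask how much power is lost when the protocol is removed. The model is the Langevin equation

$$
\mathrm dX_t=v_t\,\mathrm dt,\qquad m\,\mathrm dv_t=-\nabla U(X_t)\,\mathrm dt-\gamma v_t\,\mathrm dt+\sqrt{2\gamma k_BT(t)}\,\mathrm dB_t. \tag{1}
$$

The particle has position $X_t\in\mathbb R^d$, velocity $v_t$, mass $m$ and friction coefficient $\gamma$. The process $B_t$ is a standard Brownian motion, $k_B$ is Boltzmann's constant, and the temperature $T(t)$ has period $t_f$. The potential $U$, which includes a constant load, does not depend on time.

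Controlled engines with a periodic temperature have been optimized in linear response [2,3] and in the overdamped regime [4]. For a harmonic trap at low friction, Dechant, Kiesel and Lutz [5] treated the Carnot profile. Movilla Miangolarra, Fu, Taghvaei, Chen and Georgiou [6] then showed that an arbitrary profile yields the maximum power $(\gamma k_B/m)\mathrm{Var}(\sqrt T)$, where the variance is taken over a period. Their optimal trap is modulated in step with the bath.

With a static potential, (1) is an inertial version of the temperature ratchet of Reimann, Bartussek, Häussler and Hänggi [7], whose current in a given potential vanishes under slow modulation. Berger, Schmiedl and Seifert [8] optimized the potential of an overdamped ratchet whose temperature varies in space. They found that the optimal current can diverge, and suggested inertia as a cutoff. Inertia also produces a heat leak through the kinetic energy [9]. We know of no earlier determination of the optimal power of (1) over static potentials.

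The answer turns out to depend on the dimension. Let $\mathcal P_d^*$ be the supremum of the power over the smooth potentials specified in Section I. Keeping the shape of a positive, piecewise continuous temperature profile fixed, we prove that

$$
\lim_{t_f\to\infty}\mathcal P_d^*=
\begin{cases}0,& d=1,\\[2pt] d\,\dfrac{\gamma k_B}{m}\mathrm{Var}(\sqrt T),& d\ge2.\end{cases} \tag{2}
$$

The construction for $d\geq 2$ uses the fact that the mean kinetic energy in a logarithmic potential is independent of the total energy, which Campisi, Zhan, Talkner and Hänggi exploited to build thermostats [10]. We join logarithmic wells by partially transmitting gates, in the spirit of snapping-out Brownian motion [11], and analyze them with perturbed test functions [12].

## I. Energetics and static potentials

Write $x=(x_1,x_\perp)$. A *static potential* is a smooth function $U$, with bounded derivatives of every positive order, such that

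$$
U(x_1+L,x_\perp)=U(x)+W
$$

for some $L,W>0$. The load is $f=W/L$, and we require $U-fx_1$ to grow at least linearly in $|x_\perp|$. All these bounds may depend on $U$. The power is

$$
\mathcal P=\lim_{t\to\infty} f\,\mathbb E X_t^1/t.
$$

We prove upper bounds for the upper limit and lower bounds for the lower limit, so existence of the limit is not needed.

The temperature is $T(t)=\widehat T(t/t_f)$. The shape $\widehat T$ is 1-periodic and nonconstant, is continuous apart from finitely many jumps per period, and takes values in $[T_c,T_h]$ with $T_c>0$. Initially $X^1$ is uniform on $[0,L]$, $X^\perp$ is Gaussian, and $v$ is Maxwellian at $T_c$, independently. With $x_1$ taken modulo $L$, the density $\rho_t$ is then smooth, positive and rapidly decreasing.

In derivations we set $m=\gamma=k_B=1$, so that the period is $N=\gamma t_f/m$. We write $k=|v|^2/2$, $H=k+U$ and $\Sigma_v=\mathbb E|v|^2/d$. An overline denotes the average over a period, and $a\wedge b=\min(a,b)$.

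The energy and the entropy $S=-\iint\rho\log\rho$ obey

$$
\frac{\mathrm d}{\mathrm dt}\mathbb EH=d\,(T-\Sigma_v),\qquad \dot S=TI-d,\qquad I=\iint\frac{|\nabla_v\rho|^2}{\rho}\ge\frac d{\Sigma_v}. \tag{3}
$$

Since the force is bounded, $\Sigma_v$ is bounded and $S(t)\le O(\log t)$. Hence $\int_0^tT/\Sigma_v\le t+o(t)$. This is the integral constraint of [6] in the form of an inequality, and the optimization in [6] carries over. Specifically, for $c=\overline{\sqrt T}$,

$$
T-\Sigma_v=(\sqrt T-c)^2+c^2\Big(\frac T{\Sigma_v}-1\Big)-\frac{(\Sigma_v-c\sqrt T)^2}{\Sigma_v}.
$$

As $H-fx_1$ is bounded below, integration gives

$$
\frac{f\,\mathbb EX_t^1}{t}+\frac dt\int_0^t\frac{(\Sigma_v-c\sqrt T)^2}{\Sigma_v}\le d\,\mathrm{Var}(\sqrt T)+o(1). \tag{4}
$$

In particular, $\mathcal P_d^*\le d\,\mathrm{Var}(\sqrt T)$. It remains to decide whether a static potential can approach this bound.

## II. Analysis of maximum power in one dimension

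Let $d=1$. Suppose that the period is divided into $n$ intervals, in each of which $T$ stays within $\delta$ of a constant. In this section, constants $C$ depend only on $T_c$ and $T_h$, and $N$ exceeds such a constant.

We measure progress by the running maximum of the potential. Set

$$
M(x)=\max_{x'\le x}U(x'),\qquad \Delta=\mathbf 1_{\{v>0\}}(H-M)_+,\qquad G=M+\Delta.
$$

These functions are locally Lipschitz, $0\le\Delta\le v^2/2$, and $M-fx$ is bounded. Let $\mathcal A=v\partial_x-U'\partial_v$. Because $M'\geq0$, and $M'=0$ wherever $U<M$, we have almost everywhere

$$
\mathcal A\Delta=-vM'\mathbf 1_{\{\Delta>0\}}\le0,\qquad \mathcal AG=vM'\mathbf 1_{\{\Delta=0\}}\le0. \tag{5}
$$

Consider an interval $[t_0,t_1]$ on which $|T-T_0|\le\delta$, with $T_0\in[T_c,T_h]$. Extend $\rho$ periodically in $x$, and define

$$
r=\int_{t_0}^{t_1}\rho\,\mathrm dt,\qquad \xi=\int_{t_0}^{t_1}(T-T_0)\partial_v\rho\,\mathrm dt,\qquad \iota=\int_{t_0}^{t_1}\frac{(\partial_v\rho)^2}{\rho}\,\mathrm dt.
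$$

By Cauchy–Schwarz, $(\partial_vr)^2\le r\iota$ and $\xi^2\le\delta^2r\iota$. The Fokker–Planck equation gives

$$
\mathcal Ar=\partial_v(vr+T_0\partial_vr+\xi)+\rho_{t_0}-\rho_{t_1}. \tag{6}
$$

We also put $Q=\int_{t_0}^{t_1}(1+\Sigma_v)$ and $\mathcal I=\int_{t_0}^{t_1}I$.

We estimate the current at each energy level $c$ and then integrate over $c\in[0,W]$. For an integrand invariant under $(x,c)\mapsto(x+L,c+W)$, integration over $\mathbb R\times[0,W]$ equals integration over $[0,L]\times\mathbb R$. We use this repeatedly.

*The set of high density.* Define

$$
\alpha(c)=\iint_{\mathbb R^2}e^{-|H-c|/(2T_0)}\big[(1+v^2)r+\rho_{t_0}+\rho_{t_1}\big],\qquad \beta=N^3\alpha.
$$

This function is $W$-periodic and satisfies

$$
\int_0^W\alpha\,\mathrm dc=4T_0(Q+2),\qquad |(\log\alpha)'|\le\frac1{2T_0}. \tag{7}
$$

Let $\psi=\chi_1(H-c)\Delta^2/(1+\Delta^2)$, where $\chi_1\geq 0$ is a smooth cutoff equal to one on $[-1,1]$. Then $\mathcal A\psi\le0$ by (5), and $|v\partial_v\psi|+|\partial_v^2\psi|\le C(1+v^2)$. Multiply (6) by $\psi$, integrate over $x<x_0$, and move all derivatives onto $\psi$. This yields

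$$
\int v\,\psi(x_0,v)\,r(x_0,v)\,\mathrm dv\le C\alpha\qquad\text{for every }x_0.
$$

At fixed $x$, consider the set $\{v:\Delta>0,\ |H-c|<1,\ r>\beta\}$. Treating $\Delta\le1/N$ and $\Delta>1/N$ separately, we see that its measure with respect to $\mathrm dH=v\,\mathrm dv$ is at most $C/N<1$.

Any component $(v_-,v_+)$ of this set that meets $\{H<c\}$ therefore has $r(x,v_+)=\beta$. Moreover, $v_+(v_+-v_-)\le v_+^2-v_-^2\le C/N$. Poincaré's inequality gives

$$
\int_{v_-}^{v_+}v^2(\sqrt r-\sqrt\beta)^2\,\mathrm dv\le\frac C{N^2}\int_{v_-}^{v_+}\iota\,\mathrm dv.
$$

On $\Omega_c=\{\Delta>0,\ c-1<H<c,\ r>4\beta\}$ we have $\sqrt r\le2(\sqrt r-\sqrt\beta)$. Consequently,

$$
\iint_{\Omega_c}v\sqrt{r\iota}\le\frac CN\iint_{|H-c|<1}\iota. \tag{8}
$$

*The current.* Let $\chi(u)=1\wedge u_+$, and set

$$
\phi=H+T_0\log r,\qquad \phi_c=c+T_0\log(4\beta),\qquad \Lambda=1+4T_0\log N.
$$

Let $x_c$ be the first point at which $U=c+\Lambda$. We multiply (6) by $\chi(G-c+1)\chi(\phi-\phi_c)$ and integrate over $x<x_c$.

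For the left side, introduce

$$
\hat r=\int_0^r\chi(H+T_0\log r'-\phi_c)\,\mathrm dr'.
$$

Then $\mathcal A\hat r=\chi(\phi-\phi_c)\mathcal Ar$ and $0\le r-\hat r\le e^{(\phi_c+1-H)/T_0}$. By (5), the left side is at least

$$
\int v\,\hat r(x_c,v)\,\mathrm dv\ge\int v\,r(x_c,v)\,\mathrm dv-\frac{4T_0\alpha}N.
$$

The integral over $c\in[0,W]$ of the first term on the right is $\int_0^L\!\int vrM'$, which equals $\mathbb E[M(X_{t_1})-M(X_{t_0})]$.

After integration by parts in $v$, the right side of (6) contributes three terms.

1. The source term is at most the integral of $\rho_{t_0}$ over $\{M-\Lambda<c<G+1\}$. Its integral over $c$ is at most $\Lambda+1+\mathbb E\Delta_{t_0}$.
2. Since $vr+T_0\partial_vr=r\partial_v\phi$, differentiating the second cutoff gives, after completing the square, at most $\chi'(\phi-\phi_c)\xi^2/(4r)$. By (7), $\mathrm d\phi_c/\mathrm dc\ge1/2$. The total is thus at most $\delta^2\mathcal I/2$.
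3. Differentiating the first cutoff gives an integrand that is supported in $\Omega_c$ and is at most $v\,|T_0\partial_vr+\xi|\le T_hv\sqrt{r\iota}$. By (8), the total is at most $C\mathcal I/N$.

Together with (7), these estimates give

$$
\mathbb E[M(X_{t_1})-M(X_{t_0})]\le\mathbb E\Delta_{t_0}+C\log N+\frac{\delta^2}2\mathcal I+\frac CN(Q+\mathcal I). \tag{9}
$$

*Summation over cycles.* It suffices to consider large multiples $t$ of $N$ at which the mean work is positive. At such times (3) gives

$$
\int_0^t\Sigma_v\le T_ht+o(t),\qquad \int_0^tI\le t/T_c+o(t). \tag{10}
$$

To control $\Delta$, let $\omega(u)=\cosh(u/(2T_h))-1$. By (5), the drift of $\omega(\Delta)$ is at most

$$
\mathbf 1_{\{\Delta>0\}}\big[T\omega'+v^2(T\omega''-\omega')\big]\le-\omega+C(1+v^2),
$$

where we used $v^2\ge2\Delta$. Hence

$$
\mathbb E\,\omega(\Delta_u)\le C+C\int_0^ue^{s-u}\Sigma_v(s)\,\mathrm ds.
$$

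By (10), the average of this bound over the $nt/N$ left endpoints of our intervals is at most $CN$. By Jensen's inequality, the corresponding average of $\mathbb E\Delta$ is at most $C\log N$. Summing (9), using (10) and restoring units, we obtain

$$
\boxed{\ \mathcal P_1^*\le\frac{\gamma k_B}{m}\left(C\,\frac{n\log N}{N}+\frac{\delta^2}{2T_c}\right).\ } \tag{11}
$$

We may take $\delta$ arbitrarily small with $n$ independent of $N$. Also $\mathcal P_1^*\ge0$, as is seen by taking $U=fx$ with $f\to0$. This proves (2) for $d=1$.

For a piecewise constant profile we may take $\delta=0$, so the work per cycle is at most $O(\log N)$, uniformly over potentials. For a profile of bounded variation we may take $n=O(1/\delta)$, which gives $\mathcal P_1^*=O((\log N/N)^{2/3})$.

## III. Analysis of maximum power in higher dimensions

Let $d\ge2$. We first analyze a channel with reflecting walls and randomly transmitting gates, and then replace both by a smooth potential.

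### A. A channel of logarithmic rooms

The channel is $\{|x_i|<w(x_1),\ i=2,\dots,d\}$. Gates at $x_1=z_j$, with $z_0=0$, divide it into rooms $z_j<x_1<z_{j+1}$. Room $j$ is specified by numbers $\theta_j>0$ and $u_j\ne0$. In it,

$$
w'=\sigma_j:=\operatorname{sgn}u_j,\qquad \frac{w(z_{j+1})}{w(z_j)}=e^{Nu_j},\qquad U_0=d\,\theta_j\log w+\text{const},
$$

with $w$ and the potential $U_0$ continuous. The data repeat every $J$ rooms, the signs $\sigma_j$ alternate, and the $u_j$ sum to zero over a period. We fix the length scale by $\max w=\epsilon$. The rise per spatial period is $W=Nd\sum_j\theta_ju_j$.

Each gate is either *narrow* or *wide*, according as it lies at a local minimum or a local maximum of $w$. The side walls reflect specularly. When the particle hits a gate, set $\ell=2w|v_1|$. It passes with unchanged velocity with probability

$$
p=\frac2\pi\arcsin\Big(1\wedge\frac{\pi\ell}{2\sqrt N}\Big)\le\frac{2\ell}{\sqrt N}, \tag{12}
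$$

and is otherwise reflected specularly.

Almost surely, the collisions are locally finite in time, transversal and away from edges. To see this, first remove the force and unfold the reflections, which gives a free Langevin path. Away from the initial time, this path has a bounded Gaussian density, a locally Lipschitz position and a locally $1/3$-Hölder velocity. Covering time by short intervals shows that, almost surely, it neither meets a given affine subspace of codimension two nor touches a given hyperplane tangentially. There are countably many unfolded faces and edges, and an accumulation of collisions would force one of these two events. Girsanov's theorem then restores the bounded force.

*Choice of rooms.* Fix a small $\eta>0$. Divide $[0,1]$ into intervals $I_i$ on which $|\widehat T-T_i|\le\eta$, and set

$$
c=\sum_i|I_i|\sqrt{T_i},\qquad a_i=\frac{\sqrt{T_i}}c-1.
$$

Then $\sum_i|I_i|a_i=0$. By choosing the $T_i$ generically we may assume that no $a_i$ vanishes. To $I_i$ we assign a *working room* with

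$$
u=(1-\eta)|I_i|a_i,\qquad \theta=\frac{T_i-\eta\operatorname{sgn}a_i}{1+a_i}=c\sqrt{T_i}+O(\eta).
$$

Between consecutive working rooms we insert a *latch*. It consists of two rooms with $u=\pm(\delta,-\delta)$, or three with $u=\pm(\delta,-2\delta,\delta)$, chosen so that the signs alternate. A latch room has $\theta=T_c/2$ if it widens and $\theta=2T_h$ if it narrows. Thus

$$
W/N=d\,\mathrm{Var}(\sqrt T)+O(\eta+\delta). \tag{13}
$$

Measure position along the channel by $s=N^{-1}\int_0^{x_1}|U_0'|$. Room $j$ has length $d\,\theta_j|u_j|$ in this coordinate, and the spatial period $s_f$ is independent of $N$ and $\epsilon$. For $s$ in room $j$, define the nominal speed

$$
b(\tau,s)=d\,\sigma_j\big(\widehat T(\tau)-\theta_j\big).
$$

In a latch, $b\ge d\,T_c/2$ at all times. In the working room of $I_i$, we have $b\ge b_i:=d\,\theta|a_i|$ during $I_i$, and the room has length $(1-\eta)|I_i|b_i$.

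For small $\delta$ there is a nondecreasing Lipschitz schedule $s_*$, with $s_*(\tau+1)=s_*(\tau)+s_f$, such that for almost every $\tau$,

$$
b(\tau,s)\ge\dot s_*(\tau)\quad\text{whenever }|s-s_*(\tau)|\le\delta':=d\,T_c\delta/4. \tag{14}
$$

Indeed, during $I_i$ let $s_*$ travel between the midpoints of the two latches adjacent to the working room. It uses speed $b_i$ inside that room at distance more than $\delta'$ from its ends, and speed $b_i\wedge(d\,T_c/2)$ elsewhere. The trip takes at most $(1-\eta)|I_i|+O(\delta)\le|I_i|$, after which $s_*$ rests.

### B. Collisions with the gates

Fix the room data. We take $N$ large and then $\epsilon$ small. Constants $C$ are independent of both, and constants $C_N$ are independent of $\epsilon$. Here $H=k+U_0$, and $U_-<U_+$ are the extreme values of $U_0$ in the current room. The depths $U_+-U_-$ are proportional to $N$, and we call the smallest one $D$.

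For a run of duration $t$, put $Q=\mathbb E\int(1+k)\,\mathrm dt$. Terms $O(1)$ may depend on $N$ and $\epsilon$, but are bounded in $t$, uniformly over starting times and starting states of bounded speed. All moments of the speed are bounded in time, because the force is bounded and collisions preserve speed.

Let $y=(\sigma_jw,x_\perp)$ be the position relative to the apex of the current room. Then

$$
\dot y=v,\qquad y\cdot\nabla U_0=d\,\theta_j,\qquad |y|\le\sqrt d\,w.
$$

The virial $y\cdot v$ is unchanged at the side walls, to which $y$ is tangent. It jumps by $+\ell$ at a narrow gate and by $-\ell$ at a wide gate. This holds *whether or not the particle passes*, since reflection reverses $v_1$ and passage reverses $y_1$.

Let $g(U_0,H)$ be bounded, Lipschitz in $U_0$, smooth in $H$, and independent of $H$ for large $H$. It may depend on $N$ and on the room. By Itô's formula, the drift of $g\,y\cdot v$ is

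$$
g\,(2k-d\,\theta_j)+R,\qquad |R|\le2d^{3/2}\theta_j\,|\partial_{U_0}g|\,k+C_N\epsilon(1+k). \tag{15}
$$

*Narrow gates.* Let $\mu=1/(2d^{3/2}\max_j\theta_j)$. Take

$$
g=\chi(H-U_-)\big(e^{-\mu(U_0-U_-)}-e^{-\mu D}\big)_+,
$$

where $\chi(u)$ is now smooth, eventually constant, and within a constant factor of $e^{\mu(u\wedge D)}$. This $g$ is continuous across narrow gates and vanishes at wide ones. Where it is nonzero, (15) is at least

$$
\chi\big[e^{-\mu(U_0-U_-)}(k-d\,\theta_j)-2ke^{-\mu D}\big]-C_N\epsilon(1+k)\ge-C(1+k).
$$

The last step uses $\chi e^{-\mu(U_0-U_-)}\le Ce^{\mu k}$ and $\chi e^{-\mu D}\le C$. Taking expectations gives

$$
\mathbb E\sum_{\text{narrow hits}}e^{\mu(k\wedge D)}\ell\le CQ+O(1). \tag{16}
$$

*Wide gates.* Let $Z=H-U_+\le k$. Choose a smooth convex $\psi$ that vanishes for $Z\le-1$ and has $\psi''\le C$. We take $\psi'$ eventually constant, and comparable to $1+Z\wedge N$ for $Z\ge0$. The drift of $\psi(Z)$ is

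$$
\psi'(d\,T-2k)+2Tk\psi''\le-2k\psi'+C(1+k).
$$

This function jumps only on passage through a narrow gate with $k\ge D-1$, and then by at most $CN^2$. By (12) and (16), these jumps have expected total at most $CN^2e^{-\mu D}Q+O(1)$. Therefore

$$
\mathbb E\int k\,\psi'(Z)\,\mathrm dt\le CQ+O(1).
$$

Now apply (15) to $g=\psi'(Z)(U_0-U_-)/(U_+-U_-)$. This vanishes at narrow gates and equals $\psi'(k)$ on both sides of a wide gate. The drift is at most $Ck\psi'+C(1+k)$, and each wide hit contributes $-\psi'(k)\ell$. Combining the resulting estimate with (16), we find

$$
\mathbb E\sum_{\text{gate hits}}(1+k\wedge N)\,\ell\le CQ+O(1). \tag{17}
$$

### C. Power of the gated channel

We next show that, on average, the particle keeps up with the schedule. Choose a smooth convex $\zeta$ with $\zeta(Z)=0$ for $Z\le N$, $\zeta'(Z)=1$ for $Z\ge2N$, and $\zeta''\le C/N$. In room $j$, define

$$
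Y=\kappa\left[s+\sigma_j\frac{k-\zeta(Z)}N+\frac j{\sqrt N}\right],\qquad \kappa=\frac{s_f}{s_f+J/\sqrt N}.
$$

This depends only on $j$ and $H$, and increases by $s_f$ over a spatial period. Moreover,

$$
0\le k-\zeta(Z)\le C(k\wedge N),\qquad |Y-s|\le C(N^{-1/2}+k/N). \tag{18}
$$

Let $\Gamma$ be smooth and nondecreasing, with $\Gamma(u+s_f)=\Gamma(u)+1$ and with $\Gamma'$ supported within $\delta'$ of $s_f\mathbb Z$. We consider

$$
\Phi=\Gamma\big(Y-s_*(t/N)\big),\qquad \widetilde\Phi=\Phi+(\partial_H\Phi)\,y\cdot v.
$$

Here $\partial_H\Phi=\kappa\sigma_j(1-\zeta')\Gamma'/N$ vanishes for $Z\ge2N$, and $|\partial_H^2\Phi|\le C/N^2$.

*Between collisions.* The drift of $H$ is $d\,T-2k$, and by (15) the virial term replaces $2k$ by $d\,\theta_j$. The drift of $\widetilde\Phi$ is therefore

$$
\frac{\Gamma'(Y-s_*)}N\big[\kappa(1-\zeta')\,b(t/N,s)-\dot s_*\big]+O\big(k/N^2+C_N\epsilon(1+k)\big).
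$$

By (18) and $\zeta'\le k/N$, replacing $Y$ by $s$ and $\kappa(1-\zeta')$ by one costs at most $CN^{-3/2}(1+k)$. After this replacement the first term is nonnegative by (14). For small $\epsilon$, the drift is thus at least $-CN^{-3/2}(1+k)$.

*At a gate.* Let $\nu=\operatorname{sgn}v_1$, and suppose first that $k\le N$. Reflection changes $\widetilde\Phi$ by $-\kappa\nu\Gamma'\ell/N$. Passage changes it by the same amount plus

$$
\frac{\kappa\nu\Gamma'}{\sqrt N}+O\Big(\frac{1+k}N+C_N\epsilon\Big).
$$

By (12), $p=(1+O(C_N\epsilon))\,\ell/\sqrt N$, so the leading terms cancel in expectation. The mean jump has absolute value at most

$$
CN^{-3/2}(1+k\wedge N)\,\ell.
$$

The same bound holds for $k>N$, since reflection contributes $O(\ell/N)$ and passage adds a bounded amount with probability at most $2\ell/\sqrt N$.

In view of (17), the expected increment of $\widetilde\Phi$ is at least $-CN^{-3/2}Q-O(1)$. Since $\widetilde\Phi=x_1/L-t/N+O(1)$, the mean work $\mathcal W_t$ done against the load satisfies

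$$
\mathcal W_t\ge\frac WN\,t-CN^{-1/2}Q-O(1).
$$

The energy balance also gives $\mathcal W_t\le d\,T_ht-2(Q-t)+O(1)$. For large $N$ these two inequalities imply $Q\le Ct+O(1)$, and hence

$$
\mathcal W_t\ge\mathcal P_0\,t-O(1),\qquad \mathcal P_0=\frac WN-\frac C{\sqrt N}>0. \tag{19}
$$

### D. Realization by a smooth potential

Now fix $N$ and $\epsilon$, and allow constants to depend on them. We replace each gate by a thin ridge with a corrugated crest. For a large integer $n$, let $h=n^{-4}$ and $U_n=\widetilde U_0+V_{\rm r}+V_{\rm w}$, where

$$
V_{\rm r}=\sum_j\frac{N\sin^2(nx_2)}{2\pi^2w(z_j)^2}\,\varphi\Big(\frac{x_1-z_j}h\Big),\qquad
V_{\rm w}=\sum_{i=2}^d\Psi\Big(\frac{|x_i|-\widetilde w(x_1)}h\Big). \tag{20}
$$

A tilde means that the corners have been rounded within distance $h$ of the gates, with uniformly bounded slopes. The function $\varphi$ is smooth, even and supported in $[-1,1]$, with $\varphi(0)=1$ and $\varphi'<0$ on $(0,1)$. The function $\Psi$ is smooth, vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and is affine on $[1,\infty)$. Each $U_n$ is a static potential with the same $L$ and $W$.

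*Convergence over a finite time.* Suppose that the starting times and states converge, with the limiting position inside a room. We claim that the position processes converge in law to that of the gated channel.

Until the first contact with a wall layer or a ridge layer, the equations of motion agree. The first collision of the limiting path is transversal and away from edges, so the contact times and states converge. Inside a layer, rescale time and normal distance by $h$. Friction, noise and $\widetilde U_0$ then drop out, leaving one-dimensional conservative motion. At a wall this gives specular reflection.

At a ridge, the tangential velocity and the phase $nX^2$ change by amounts that tend to zero, because $nh\to0$. Apart from the borderline case, the particle therefore passes in the limit exactly when

$$
\pi^2w^2v_1^2>N\sin^2(nX^2), \tag{21}
$$

and is otherwise reflected specularly.

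Before contact, $X^2$ is a free Gaussian process independent of the other coordinates. The time at which $X^1$ reaches the ridge layer is determined by $X^1$ alone. Conditionally on that coordinate, the value of the free process at this time is Gaussian, with convergent mean and positive limiting variance. By the Riemann–Lebesgue lemma, $nX^2$ modulo $\pi$ becomes uniform and independent of the limiting path. The borderline case thus has probability zero, and (21) gives precisely (12).

The same argument applies after the particle leaves a layer transversally. The strong Markov property and local finiteness of the collisions prove the claim.

The nonnegative function $k+V_{\rm r}+V_{\rm w}$ has drift at most $C-k$, uniformly in $n$. Displacements over a fixed time therefore have uniformly bounded second moments, and the mean work converges as well. Since the starting data were allowed to vary with $n$, lower bounds on the mean work carry over uniformly on compact sets of interior states.

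*Time spent near the boundaries.* To pass to long times, we must exclude trapping in the layers. Let $\langle\cdot\rangle$ denote the upper long-time average of an expectation under $U_n$. We have just seen that $\langle k\rangle\le C$. Set

$$
F=\big\langle|\nabla V_{\rm r}|+|\nabla V_{\rm w}|\big\rangle<\infty.
$$

Let $q(\lambda)$ be the upper long-time fraction of time spent within $\lambda$ of a hyperplane that contains a wall or a gate. These hyperplanes form finitely many periodic families. Each test function below is bounded by $C(1+|v|)$, so its drift averages to zero.

For a family with unit normal $\mathbf e$, choose a periodic function $a$, bounded uniformly in $\lambda$, with $a'\ge1/\lambda$ near the hyperplanes and $a'\ge-C$ elsewhere. The test functions $a(\mathbf e\cdot x)\,\mathbf e\cdot v$ and $\sqrt{\varsigma^2+(\mathbf e\cdot v)^2}$ give, respectively,

$$
\big\langle(\mathbf e\cdot v)^2\mathbf 1_{\{\mathrm{dist}\le\lambda\}}\big\rangle\le C(1+F)\lambda,\qquad
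\big\langle\mathbf 1_{\{|\mathbf e\cdot v|\le\varsigma\}}\big\rangle\le C(1+F)\varsigma.
$$

Taking $\varsigma=\lambda^{1/3}$ yields

$$
q(\lambda)\le C(1+F)\lambda^{1/3}. \tag{22}
$$

Next use $\sum_{i\ge2}v_i\tanh x_i$. The wall force points inward, and $|\partial_2V_{\rm r}|\le Cn$, so

$$
\langle|\nabla V_{\rm w}|\rangle\le C(1+nq(h)).
$$

Finally use $a(x_1)v_1$, where $a$ decreases linearly from $1$ to $-1$ across each room. The jumps of $a$ are upward, so mollifying them preserves $a'\ge-C$. Also $-a\,\partial_1V_{\rm r}\ge\frac12|\partial_1V_{\rm r}|$ for large $n$. It follows that

$$
\langle|\partial_1V_{\rm r}|\rangle\le C\big(1+\langle|\nabla V_{\rm w}|\rangle\big).
$$

Together with (22), these inequalities give

$$
F\le C+Cnq(h)\le C+Cn^{-1/3}(1+F).
$$

Thus $F$ is bounded uniformly for large $n$.

Let $\mathcal K_\lambda$ consist of the states inside the channel with distance at least $\lambda$ from the hyperplanes and speed at most $1/\lambda$. It is compact modulo $L$. Outside the channel and away from the hyperplanes, $|\nabla V_{\rm w}|\ge1/(Ch)$. By (22) and the bounds on $F$ and $\langle k\rangle$, the fraction of time spent outside $\mathcal K_\lambda$ is at most $C\lambda^{1/3}$ for large $n$.

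*Long-time power.* By (19) and the finite-time convergence, there is a duration $t_*$ with the following property for large $n$. From every state in $\mathcal K_\lambda$ and every starting time, the mean work over the next $t_*$ is at least $(\mathcal P_0-\lambda)t_*$. We insert this bound in

$$
\int_0^t\mathbb E[X^1_{u+t_*}-X^1_u]\,\mathrm du=t_*\,\mathbb EX^1_t+O(1).
$$

Starting states outside $\mathcal K_\lambda$ are handled by Cauchy–Schwarz and $\langle k\rangle\le C$. The power of $U_n$ is therefore at least $\mathcal P_0-C\lambda^{1/6}$, with $C$ independent of $t_*$.

Since $\lambda$ is arbitrary, $\mathcal P_d^*\ge\mathcal P_0$. We now let $N\to\infty$, then $\delta\to0$, and then $\eta\to0$. Equations (4), (13) and (19) give

$$
\boxed{\ \lim_{t_f\to\infty}\mathcal P_d^*=d\,\frac{\gamma k_B}{m}\,\mathrm{Var}(\sqrt T),\qquad d\ge2.\ } \tag{23}
$$

This completes the proof of (2).

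## IV. Example: Carnot temperature profile

Let $T=T_h$ during the first half of the period and $T=T_c$ during the second. In one dimension, (11) shows that no static potential delivers more than $Ck_B\log(\gamma t_f/m)$ of work per cycle when the period is long.

For $d\ge2$, the construction needs only two working rooms. Up to the margin $\eta$, their parameters are

$$
\theta_{h,c}=\sqrt{T_{h,c}}\;\frac{\sqrt{T_h}+\sqrt{T_c}}2,\qquad
u_h=-u_c=\frac12\,\frac{\sqrt{T_h}-\sqrt{T_c}}{\sqrt{T_h}+\sqrt{T_c}}.
$$

The widening room serves as the hot expansion stroke, and the narrowing room as the cold compression stroke. The width is restored after both, while the potential has risen by $Nd\,u_h(\theta_h-\theta_c)$. The optimal work per cycle is now linear in the period, with

$$
\mathcal P_d^*\to d\,\frac{\gamma k_B}{m}\,\frac{(\sqrt{T_h}-\sqrt{T_c})^2}4.
$$

The efficiency follows from (4). Along any sequence of the potentials constructed above whose power tends to this value, the second term in (4) tends to zero. The time average of $\Sigma_v$ is at most $T_h$ by (3). By Cauchy–Schwarz, the time average of $|\Sigma_v-\overline{\sqrt T}\sqrt T|$ then tends to zero as well.

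The heat drawn from the hot bath per unit of total time, including the part carried by kinetic energy, therefore tends to

$$
d\,\frac{\gamma k_B}{m}\,\frac{\sqrt{T_h}\,(\sqrt{T_h}-\sqrt{T_c})}4.
$$

The ratio $\eta_{\mathcal Q}$ of the work to this heat satisfies

$$
\boxed{\ \eta_{\mathcal Q}\to1-\sqrt{T_c/T_h}.\ }
$$

This is the Curzon–Ahlborn efficiency [13], obtained in [5,6] with a modulated trap and here with a static potential.

## V. Concluding remarks

In the limit of a long period, a single particle in a static potential can match the power of the optimally controlled engine of [6] in every degree of freedom, provided that $d\ge2$. In one dimension it recovers a vanishing fraction of that power. The second coordinate is what makes the gates possible: a corrugated ridge transmits only a small fraction of the particles that arrive with a given energy, whereas a thin one-dimensional barrier transmits all of them or none.

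The potentials we construct are tuned to the profile and the period, and have features that are exponentially small in $\gamma t_f/m$. They establish a limit of principle. We have not determined the optimum at a finite period or under a bound on the force, and we do not know whether the rates in (11) are sharp.
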